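# The Price of Monotone Noise in Stochastic Gradient Descent for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engquist, Ren and Yang obtained algebraic global convergence for gradient descent by adding noise whose strength increases with the current objective value. Their rule is tuned to the minimum value. We find the best convergence exponents when this value is unknown and the noise rule is fixed in advance. The objectives are periodic, with a Lipschitz gradient and a unique nondegenerate global minimizer, and the step size is a sufficiently small constant. Suppose that the minimum value lies in $[0,R)$ and that all other critical values exceed it by more than $\Delta$, where $\Delta<R$. A deterministic rule that is monotone in the objective value and converges on this class cannot improve on the classical accuracy $1/\sqrt{\log n}$. For monotone rules drawn independently at each step, the supremum of the decay exponents of the failure probability, valid at every fixed tolerance, is exactly $1/(\lceil R/\Delta\rceil-1)$. Both obstructions come from monotonicity. For any $\beta,\gamma>0$ with $\beta+\gamma<1$, we construct a deterministic nonmonotone rule, independent of the objective and with two noise levels per step, whose $n$th iterate is within $e^{-n^\gamma}$ of the minimizer with probability at least $1-n^{-\beta}$ for all large $n$. No rule achieves this with $\beta+\gamma>1$.

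## 1. Introduction

Gradient descent for a function $f$ with gradient $G=\nabla f$ is the iteration $X_{n+1}=X_n-\eta G(X_n)$. To let it leave a local minimum, one may add a standard Gaussian vector $\psi_n$ multiplied by a factor $\sigma_n$. The classical annealing schedules take $\sigma_n$ of order $1/\sqrt{\log n}$ [2, 8], and the accuracy of the iterates is then no better than this.

Engquist, Ren and Yang [5] let the noise depend on the current objective value:
$$X_{n+1}=X_n-\eta G(X_n)+\sigma_n(f(X_n))\,\psi_n .\tag{1.1}$$
Their AdaVar algorithm uses a cutoff $f_n$ and two noise levels $\sigma_n^-<\sigma_n^+$:
$$\sigma_n(t)=\begin{cases}\sigma_n^-,&t\le f_n,\\ \sigma_n^+,&t>f_n.\end{cases}\tag{1.2}$$
With uniform restarts in place of the large noise, they prove that the distance to the global minimizer $x^*$ in dimension $d$ is $O(n^{-\alpha/d})$, except with probability $O(n^{-\beta})$. Their exponents satisfy $\alpha<1/32$ and $\beta<1/64$. They also argue that a method which explores the whole domain cannot have $\beta>1$. The cutoffs in their theorem decrease to the minimum value $f^*$ at a prescribed speed, so the rule needs the exact value of $f^*$.

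We ask how fast (1.1) can converge if the functions $\sigma_n$ are chosen without knowing $f^*$. Consider periodic objectives for which $f^*\in[0,R)$ and all other critical values exceed $f^*+\Delta$, where $\Delta<R$. Under the smoothness and small-step assumptions of Section 2, the supremum of the exponents $\beta$ such that $\mathbb P(|X_n-x^*|>\epsilon)=O(n^{-\beta})$ for all these objectives and all $\epsilon>0$ is as follows.

| Noise rule $t\mapsto\sigma_n(t)$ | Best exponent |
|---|---|
| deterministic and nondecreasing, as in (1.2) | $0$ |
| nondecreasing, drawn independently at each step | $1/(\lceil R/\Delta\rceil-1)$ |
| deterministic, not necessarily monotone | $1$ |

Thus the natural principle that a worse value should receive more noise is what makes knowledge of $f^*$ necessary. To obtain the last line, we keep the two levels in (1.2) and replace the half-line $\{t>f_n\}$ by a *comb*, a union of short, evenly spaced intervals. Near a nondegenerate minimum, small noise raises the value by a controlled amount, so the iterate can be made to step over a tooth of the comb. At a point that has just been drawn at random, this maneuver fails with appreciable probability. The comb therefore distinguishes settled iterates from new ones, although (1.1) stores nothing. The resulting rule also improves the spatial accuracy in [5] from algebraic to stretched exponential.

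Value-dependent temperatures also appear in the annealing diffusion of Fang, Qian and Gong [7], in the derivative-free method of [6], and in recent work of Kontoyiannis and Meyn [11]. These rules are monotone, and the algebraic rate in [6] again assumes that $f^*$ is known. Methods that compare several trajectories or retain the best point, such as [4, 11], have faster guarantees but are not of the form (1.1). The same distinction separates (1.1) with a prescribed rule from the history-based cutoffs in the experiments of [5]. For simulated annealing on a finite set, Hajek [10] characterized convergence, and Catoni [1] found the optimal exponent in terms of the energy barriers. The exponent found here measures the uncertainty about $f^*$ instead.

Several ingredients have precedents. Trapping by summable escape probabilities is the classical argument of [10]. Our random cutoffs resemble the payoff-dependent powers of a small parameter in [12]. Relaxing an acceptance threshold over time is familiar from optimal stopping [9], and compensating for limited memory by a clock and growing blocks of tests goes back to Cover [3]. Lemma 4.3 is the usual volume estimate for porous sets.

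Section 2 states the results and proves the bound that applies to all rules. Section 3 treats monotone rules. Section 4 proves the convergence of the comb rule, and Section 5 lists the remaining questions.

## 2. Statement of Main Results

As in [6], we work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge1$. We write $|x-y|$ for its distance and $|A|$ for the volume of a set. Fix a step size $\eta>0$. Let $\mathcal F$ be the class of functions that satisfy the following assumptions.

- **A1.** $f\in C^1(\mathbb T)$, and $G=\nabla f$ is $L$-Lipschitz for some $L<1/\eta$.
- **A2.** $f$ has a unique global minimizer $x^*$, is $C^2$ near $x^*$, and has a positive definite Hessian there.

Apart from periodicity, the main difference from [5] is that $\eta<1/L$ replaces a local condition on the step size. Put $f^*=f(x^*)$. For $R>\Delta>0$, let $\mathcal F(R,\Delta)$ consist of those $f\in\mathcal F$ for which $0\le f^*<R$ and every critical point other than $x^*$ has value greater than $f^*+\Delta$.

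A *rule* is a sequence of Borel functions $\sigma_n(t)=\sigma_n(t,\omega_n)\in[0,\infty]$, chosen without reference to $f$. The seeds $\omega_n$, the vectors $\psi_n$ and the uniformly distributed starting point $X_0$ are mutually independent. The value $\sigma=\infty$ means that the next iterate is drawn uniformly from $\mathbb T$. A rule is *deterministic* if it ignores the seeds, and *monotone* if it is nondecreasing in $t$.

Write $p_n^\epsilon=\mathbb P(|X_n-x^*|>\epsilon)$. A rule *converges* on a class if $p_n^\epsilon\to0$ for every $f$ in the class and every $\epsilon>0$. It *attains the exponent* $\beta>0$ if always $p_n^\epsilon=O(n^{-\beta})$, with constants that may depend on $f$ and $\epsilon$.

The lower bounds use the bump function
$$\phi(y)=\exp\Big(1-\frac1{1-|y|^2}\Big)\quad(|y|<1),\qquad \phi(y)=0\quad(|y|\ge1).$$
Its Hessian is bounded in operator norm by an absolute constant $C_\phi$. Set $c_0=1/(4096\,C_\phi)$.

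**Theorem 2.1.** *Let $R>\Delta>0$ and $\eta\Delta\le c_0$. Suppose that a deterministic monotone rule converges on $\mathcal F(R,\Delta)$. Then, for every $f\in\mathcal F$ with $f^*>\Delta$ and every sequence $\epsilon_n=o(1/\sqrt{\log n})$,*
$$\limsup_{n\to\infty}\mathbb P(|X_n-x^*|>\epsilon_n)=1 .$$
*Moreover, the rule attains no positive exponent on $\mathcal F(R,\Delta)$.*

**Theorem 2.2.** *Let $R>\Delta>0$ and $K=\lceil R/\Delta\rceil-1$.*

*(a) Every exponent $\beta<1/K$ is attained on $\mathcal F(R,\Delta)$ by a rule (1.2) with independent random cutoffs.*

*(b) If $\eta\Delta K^2\le c_0$, then no monotone rule attains an exponent $\beta>1/K$ on $\mathcal F(R,\Delta)$.*

We next define the comb rule. Given $\beta,\gamma>0$ with $\beta+\gamma<1$, fix the integers
$$Q=\Big\lceil\frac{61d}{1-\beta-\gamma}\Big\rceil,\quad E=\lfloor\gamma Q\rfloor+44d,\quad p=Q-E-14d-2,\quad k=2p+40 .$$
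They satisfy
$$\gamma Q\le E-3,\qquad \beta Q\le p-d .\tag{2.1}$$
Time is divided into *rounds* $J=k+1,k+2,\dots$. Round $J$ consists of $J^{p+14d+1}$ identical *epochs* of $J^E$ steps each. In this round, put
$$M=J^{14d},\quad N=4J^3M,\quad T=J^{14d+8},\quad \Gamma=e^{JT},\quad A=\log J,$$
and define the increasing scales
$$r_j=\Gamma^{2(j-N)}\exp(-J^{E-2}),\qquad 1\le j\le N .$$
Since $E\ge44d$, we have $r_1\ge\exp(-2J^{E-2})$.

A *test* with scale $r$ and cutoff $\kappa$ consists of $J^3$ *probes*, indexed by $u=0,\dots,J^3-1$. A probe has $J$ steps, indexed by $i=0,\dots,J-1$, and uses the combs
$$S_i=r^2\,(u+I_i+J^3\mathbb Z),\qquad I_i=[-(k-i),\,A^{k-i+1}],\qquad 0\le i\le k .$$
Its noise at step $i$ is
$$\sigma(t)=\begin{cases}Jr,& i<k\text{ and }t\in S_i,\\ 1,& i=k\text{ and }t\in S_k\cap(\kappa,\infty),\\ r/J^2,&\text{otherwise.}\end{cases}\tag{2.2}$$
Each epoch has three phases.

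- **B1 (release).** Put $s=J^6r_1$. Take one step with $\sigma\equiv s$. Take one step with $\sigma=1$ on $s^3([0,J^{-p}]+\mathbb Z)$ and $\sigma=0$ elsewhere. Then take $J-2$ steps with $\sigma\equiv0$.
- **B2 (sweep).** Perform $N$ tests, the $j$th at scale $r_j$. They are grouped into *blocks* of $2M$ consecutive tests, and the blocks into *stages* of $J$ consecutive blocks. Stage $l=0,\dots,2J^2-1$ has the cutoff $\kappa=-J+l/J$.
- **B3 (descent).** Use $\sigma\equiv0$ for the rest of the epoch.

The first two phases take at most $T$ steps, and the third takes at least $J^E/2$. The rule is deterministic and depends only on $d,\beta,\gamma$. Each $\sigma_n$ takes at most two values, both in $[0,1]$.

**Theorem 2.3.** *Let $\beta,\gamma>0$ and $\beta+\gamma<1$. If $f$ satisfies A1–A2 and the iterates follow (1.1) with B1–B3, then*
$$\mathbb P\big(|X_n-x^*|>e^{-n^\gamma}\big)\le n^{-\beta}\quad\text{for all sufficiently large }n.\tag{2.3}$$
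*This also holds for every fixed starting point, with a threshold for $n$ that does not depend on that point.*

**Remark 2.4.** For every $\eta$ and $K$, the class $\mathcal F$ contains $\mathcal F((K+1)\Delta,\Delta)$ with $\Delta=c_0/(\eta K^2)$. Hence no monotone rule attains a positive exponent on all of $\mathcal F$, while comb rules attain every exponent below $1$.

We record some elementary facts. Write $x^+=x-\eta G(x)$. By A1,
$$\begin{gathered}f(x^+)\le f(x)-\tfrac\eta2|G(x)|^2,\qquad f(x)-f^*\le\tfrac L2|x-x^*|^2,\\ |x^+-y^+|\ge(1-\eta L)|x-y|,\qquad |G(x^+)|\ge(1-\eta L)|G(x)| .\end{gathered}\tag{2.4}$$
By A2, there are $b,h>0$ and an open ball $B^*$ about $x^*$, of radius less than $1/4$, such that $\{f\le f^*+h\}\subset B^*$ and $\nabla^2f\succeq bI$ on $B^*$. With $\rho=1-\eta b$, every $x\in B^*$ satisfies
$$\begin{gathered}|x^+-x^*|\le\rho|x-x^*|,\qquad f(x^+)-f^*\le\rho\,(f(x)-f^*),\\ |G(x)|\ge b|x-x^*|,\qquad f(x)-f^*\ge\tfrac b2|x-x^*|^2 .\end{gathered}\tag{2.5}$$
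For $\sigma>0$, the density of one coordinate of $\sigma\psi$ modulo $1$, at distance $x$ from the origin, is at most
$$1+\min(1/\sigma,\,1/x).\tag{2.6}$$
Indeed, in the periodized sum the nearest term on each side is at most $\frac12\min(1/\sigma,1/x)$, and the other terms sum to at most $1$. For $\sigma\ge1$, the density of $\sigma\psi$ on $\mathbb T$ lies between two positive constants that depend only on $d$.

The range of exponents in Theorem 2.3 is optimal up to its boundary.

**Proposition 2.5.** *Let $R>\Delta>0$ and $\eta\Delta\le c_0$. No rule has $\sum_np_n^\epsilon<\infty$ for all $f\in\mathcal F(R,\Delta)$ and all $\epsilon>0$. If $\beta,\gamma>0$ and $\beta+\gamma>1$, then no rule satisfies (2.3) for all $f\in\mathcal F(R,\Delta)$.*

*Proof.* Suppose that a rule has one of these properties. Choose $\Delta<H<\min(2\Delta,R)$, let $w=(\frac12,\dots,\frac12)$, and set
$$F_1(x)=2H-H\phi(4(x-w)),\qquad F_2(x)=F_1(x)-2H\phi(4x).$$
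Their sets of critical values are $\{H,2H\}$ and $\{0,H,2H\}$, and both functions belong to $\mathcal F(R,\Delta)$. Their minimizers are $w$ and $0$. They agree on the ball $U=B^*$ associated with $F_1$.

We first show that, for $F_1$, almost surely $X_n\in U$ for all large $n$. Under the first property this is the Borel–Cantelli lemma. Under the second, we may assume that $\gamma<1$. The law of $X_n$ is absolutely continuous, because $x\mapsto x^+$ is bi-Lipschitz. For $y\ne w$, apply (2.6) to a coordinate in which $y$ and $w$ are at distance at least $|y-w|/\sqrt d$. Uniformly in $\sigma$, this gives
$$\mathbb P\big(|y+\sigma\psi-w|\le t|y-w|\big)\le Ct,\qquad 0<t\le\frac1{2\sqrt d}.$$
Together with (2.4), it bounds the conditional expectation of $\log^+(|X_n-w|/|X_{n+1}-w|)$ by a constant $C_1$.

Let $\ell=\lfloor n^\gamma/(4C_1)\rfloor$, and stop at the first visit to $U^c$ during $[n-\ell,n]$. Given such a visit, Markov's inequality shows that, with probability at least $1/2$,
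$$|X_n-w|\ge\operatorname{rad}(U)\,e^{-2C_1\ell}>e^{-n^\gamma}$$
when $n$ is large. A visit to $U^c$ during this window therefore has probability at most $2n^{-\beta}$. The interval $[2^i,2^{i+1}]$ is covered by $O(2^{i(1-\gamma)})$ such windows. Since $\beta+\gamma>1$, the Borel–Cantelli lemma applies again.

Next we show that the iterates never leave $U$ with positive probability. Let $\nu_n$ be the law of $X_n$ restricted to the event $\{X_0,\dots,X_n\in U\}$. Each $\nu_n$ is nonzero. If the noise vanishes almost surely on this event for all large $n$, then the mass of $\nu_n$ is eventually constant, and we are done.

Otherwise, $\nu_m$ has a positive density on $U$ for infinitely many $m$. Choose such an $m$ with $\mathbb P(X_n\in U\text{ for all }n\ge m)>0$. By absolute continuity, the points from which the chain at time $m$ has a positive chance of staying in $U$ form a set of positive volume. This set has positive $\nu_m$-measure, which proves the claim.

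The probability of never leaving $U$ is the same for $F_2$. This contradicts convergence to $0$ for $F_2$. ∎

## 3. Proofs for Monotone Rules

The lower bounds use only vertical translates of one smooth function. We construct it in Section 3.1. In Section 3.2 we compare the frequencies of long jumps at consecutive levels, and Section 3.3 completes the proofs.

### 3.1. Property One: Leaving the Trap Requires Large Noise

Let $K\ge1$ be an integer with $K\Delta<R$ and $\eta\Delta K^2\le c_0$. Fix $H$ with $\Delta<H<\min(2\Delta,R/K)$. Put $r=1/(16K)$ and $w=(\frac12,\dots,\frac12)$, and define
$$F(x)=H\Big(1-\phi\big(2(x-w)/r\big)\Big)-\delta\sum_{i=1}^d\cos^2(\pi x_i).$$
This function has a narrow, deep well at $w$ and a wide, shallow trap at $0$.

**Lemma 3.1.** *For small $\delta>0$, we have $0=F(w)\le F\le H$, and $F+jH\in\mathcal F(R,\Delta)$ for $0\le j\le K$.*

*Proof.* The gradient has Lipschitz constant at most $4C_\phi H/r^2+2\pi^2\delta\le1/(2\eta)+2\pi^2\delta$, which gives A1. Call the first term of $F$ the well term. It is at least $c|x-w|^2$ on $\mathbb T$, whereas $\sum_i\cos^2(\pi x_i)\le\pi^2|x-w|^2$. This gives A2 and the bounds on $F$.

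Where the well term is at most $(H+\Delta)/2$, its gradient has norm at least $c|x-w|$. The gradient of the second term has norm at most $2\pi^2\delta|x-w|$, so $w$ is the only critical point there. Elsewhere $F>(H+\Delta)/2-\delta d>\Delta$. ∎

Fix such a $\delta$, with $2\pi^2\eta\delta<1$. Outside $B(w,r/2)$, a gradient step acts on each coordinate $x_i\in[-\frac12,\frac12]$ by
$$x_i\mapsto x_i-\eta\delta\pi\sin(2\pi x_i).$$
In particular, $|x^+|\le\theta|x|$ on $U=\overline B(0,1/4)$, where $\theta=1-4\pi\eta\delta$. Put $U'=\overline B(0,1/16)$.

Let $e=-(1,\dots,1)/\sqrt d$, and choose $0<a\le r/(8\sqrt d)$ such that $V=\overline B(w,a)\subset B^*$. The points of $\overline B(w+re,2a)$ lie outside the well and have all coordinates in $(0,\frac12)$. Gradient descent moves them away from $w$ and uniformly towards $0$. By continuity, there are an integer $\tau$ and a number $\epsilon_0>0$ such that
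$$\tau\text{ steps from }\overline B(w+re,2a),\text{ each with noise of length at most }\epsilon_0,\text{ end in }U'.\tag{3.1}$$
Decrease $\epsilon_0$ so that $\epsilon_0\le\min(r,(1-\theta)/16)$, and choose an integer $W\ge K$ with $r\theta^W\le(1-\theta)/16$.

Now run a monotone rule on $F+jH$, where $0\le j<K$. The length of the noise at step $n$ is bounded by
$$\zeta_n=\sigma_n((j+1)H)\,|\psi_n|,$$
and these variables are independent. Call step $n$ *long* if $\zeta_n>r$. Call it *crowded* if at least $K$ of $\zeta_n,\dots,\zeta_{n+W-1}$ exceed $\epsilon_0$. Call it *bad* if it is long or crowded.

**Lemma 3.2.** *If $X_m\in U'$ and no step in $[m,n)$ is bad, then $X_n\in U$. Consequently, if $\sum_n\mathbb P(n\text{ is bad})<\infty$, then $X_n$ does not converge to $w$ in probability.*

*Proof.* By induction, assume that $X_m,\dots,X_{n-1}\in U$. All of $\zeta_m,\dots,\zeta_{n-1}$ are at most $r$. At most $K-1$ of the last $\min(W,n-m)$ of them exceed $\epsilon_0$. Hence
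$$|X_n|\le\frac1{16}+\sum_{i=0}^{n-m-1}\theta^i\zeta_{n-1-i}\le\frac1{16}+\frac{\epsilon_0}{1-\theta}+(K-1)r+\frac{r\theta^W}{1-\theta}<\frac14 .$$

If the sum of probabilities is finite, choose $m$ such that, with probability at least $1/2$, no step $n\ge m$ is bad. This event is independent of $X_m$. Moreover $\mathbb P(X_m\in U')>0$, because a gradient step preserves $U'$ and nonzero noise has a positive density. Thus $\liminf_n\mathbb P(X_n\in U)>0$. ∎

### 3.2. Property Two: Each Level Uses Up a Share of the Exponent

Write
$$\lambda_n(t,\epsilon)=\mathbb P(\sigma_n(t)|\psi_n|>\epsilon),$$
which is nondecreasing in $t$ for a monotone rule. We need the following estimate. Given $\epsilon,a'>0$, there is $c>0$ such that, for all $\sigma\in[0,\infty]$,
$$\mathbb P\big(\sigma\psi\in B(\epsilon e,a')\bmod\mathbb Z^d\big)\ge c\,\mathbb P(\sigma|\psi|>\epsilon).\tag{3.2}$$
For $\sigma\ge1$ this follows from the lower bound on the density, and for $\sigma=0$ it is trivial. For $0<\sigma\le1$, isotropy bounds the left side below by a constant times $\mathbb P(\epsilon<\sigma|\psi|<\epsilon+a'/2)$. The ratio of this probability to $\mathbb P(\sigma|\psi|>\epsilon)$ is positive and continuous in $\sigma$, and tends to $1$ as $\sigma\to0$.

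**Lemma 3.3.** *Suppose that a monotone rule attains the exponent $\beta$ on $\mathcal F(R,\Delta)$.*

*(a) For all $t\le KH$ and $\epsilon>0$, we have $\lambda_n(t,\epsilon)=O(n^{-\beta})$.*

*(b) If $K\beta>1$, then there is $C$ such that, for $0\le j<K$ and all $m$,*
$$\sum_{n=1}^m\lambda_n(jH,r)\le C+C\sum_{n=1}^m n^{-\beta}\lambda_n((j+1)H,r).\tag{3.3}$$

*Proof.* (a) It suffices to consider $t=KH$ and small $\epsilon$. Run the rule on $F+KH$, all of whose values are at least $KH$. If $|X_n-w|\le\epsilon/4$ and the noise lies in $B(\epsilon e,\epsilon/4)$, then $|X_{n+1}-w|\ge\epsilon/2$. By (3.2) and monotonicity,
$$p_{n+1}^{\epsilon/4}\ge c\,(1-p_n^{\epsilon/4})\,\lambda_n(KH,\epsilon),$$
which proves (a).

(b) Run the rule on $F+jH$, and let
$$\mathcal E_n=\{X_n\in V,\ X_{n+\tau+1}\in U'\}.$$
By (3.1), this event occurs if $X_n\in V$, the noise at step $n$ lies in $B(re,a)$, and $\zeta_{n+1},\dots,\zeta_{n+\tau}\le\epsilon_0$. The first and third conditions have probabilities tending to $1$. All values of the objective are at least $jH$. So (3.2) and independence give
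$$\mathbb P(\mathcal E_n)\ge c\,\lambda_n(jH,r)\quad\text{for large }n.\tag{3.4}$$

Consider the indices $n\le m$ in one residue class modulo $\tau+2$ for which $\mathcal E_n$ occurs. If $n<n'$ are two consecutive ones, then the iterate moves from $U'$ to $V\subset U^c$ during $[n+\tau+1,n']$. By Lemma 3.2, there is a bad step in $[n+\tau+1,n')$, and the first such step starts in $U$. Summing over the residue classes, we get
$$\sum_{n\le m}\mathbf 1_{\mathcal E_n}\le(\tau+2)\Big(1+\sum_{n\le m}\mathbf 1_{\{n\text{ crowded}\}}+\sum_{n\le m}\mathbf 1_{\{X_n\in U,\ \zeta_n>r\}}\Big).$$
By (a) and independence, step $n$ is crowded with probability $O(n^{-K\beta})$, which is summable. Also, $\zeta_n$ is independent of $X_n$, and $\mathbb P(X_n\in U)=O(n^{-\beta})$. Taking expectations and using (3.4) proves (3.3). ∎

### 3.3. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Use the construction with $K=1$ and $H<f^*$, and put $c_1=\epsilon_0/3$. Suppose that $\sigma_n(H)\le c_1/\sqrt{\log n}$ for all large $n$. Since $\mathbb E\,e^{|\psi|^2/4}=2^{d/2}$, we then have $\lambda_n(H,\epsilon_0)=O(n^{-9/4})$. The bad steps for $F$ have summable probabilities, which contradicts convergence by Lemma 3.2. Therefore
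$$\sigma_n(H)>c_1/\sqrt{\log n}\quad\text{for infinitely many }n.$$
For these $n$, monotonicity and (2.6) show that the iterate $X_{n+1}$ for $f$ has density $O((\log n)^{d/2})$. This proves the first assertion.

For the same $n$, when they are large, the Gaussian tail gives $\lambda_n(H,\epsilon)\ge n^{-\epsilon^2/c_1^2}$. Since $\epsilon$ is arbitrary, Lemma 3.3(a) excludes every positive exponent. ∎

*Proof of Theorem 2.2(b).* Here $K\Delta<R$, so the construction applies. Suppose that an exponent $\beta>1/K$ is attained. Decreasing it, we may assume that $(K-1)\beta<1<K\beta$. Put
$$\Lambda_j(m)=\sum_{n=1}^m\lambda_n(jH,r).$$
Lemma 3.3(a) gives $\Lambda_K(m)\le C\sum_{n=1}^m n^{-\beta}$. Applying (3.3) and summation by parts repeatedly, we obtain
$$\Lambda_j(m)=O\big(m^{1-(K+1-j)\beta}\big)\quad(2\le j\le K),\qquad \Lambda_1(m)=O(1).$$
For the objective $F$, the long steps thus have summable probabilities. So do the crowded steps. Lemma 3.2 now contradicts convergence. ∎

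*Proof of Theorem 2.2(a).* In (1.2), take $\sigma_n^-=0$ and $\sigma_n^+=1$. Let $f_0=\Delta$, and for $n\ge1$ draw $f_n\in\{\Delta,\dots,(K+1)\Delta\}$ with
$$\mathbb P(f_n\le i\Delta)=n^{-(K+1-i)\beta},\qquad 1\le i\le K+1 .$$
Given $f\in\mathcal F(R,\Delta)$, choose $j\le K+1$ such that $(j-1)\Delta\le f^*<j\Delta$. The compact set $\Omega=\{f\le j\Delta\}$ has positive volume, is preserved by gradient steps, and contains no critical point other than $x^*$.

Put $a_n=n^{-(K+1-j)\beta}$. Outside $\Omega$, noise is applied with probability at least $a_n$, and it then leads into $\Omega$ with probability at least some $v>0$. Inside $\Omega$, noise is applied with probability at most $a_nn^{-\beta}$. Hence $\pi_n=\mathbb P(X_n\notin\Omega)$ satisfies
$$\pi_{n+1}\le(1-va_n)\pi_n+a_nn^{-\beta}.$$
Since $K\beta<1$, we have $va_n/2\ge\beta/n$ for large $n$. For such $n$ and any $C\ge2/v$, the bound $\pi_n\le Cn^{-\beta}$ implies
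$$\pi_{n+1}\le Cn^{-\beta}(1-va_n/2)\le C(n+1)^{-\beta}.$$
Thus $\pi_n=O(n^{-\beta})$.

By (2.4) and compactness, for each $\epsilon>0$ there is $m$ such that $m$ gradient steps map $\Omega$ into $B(x^*,\epsilon)$. Therefore $p_{n+m}^\epsilon\le\pi_n+mn^{-\beta}=O(n^{-\beta})$. ∎

## 4. Convergence Proof for the Comb Rule

We first show that a test distinguishes settled iterates from new ones. We then show that an iterate which is released early in an epoch almost always ends it near $x^*$. Theorem 2.3 follows from a recursion over the epochs.

Fix $f\in\mathcal F$. Throughout, $J$ is sufficiently large. The constants $c,C>0$ and the threshold for $J$ may depend on $f,\eta,d,\beta,\gamma$, but not on the starting point of the epoch. A step with $\sigma=1$ is called a *restart*, and the iterate it produces is its *landing point*.

In Sections 4.1 and 4.2, all probabilities are conditioned on the event that $|\psi_n|\le J^{1/4}$ throughout the epoch. This event is independent of the past, and its complement has probability at most
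$$2^{d/2}J^Ee^{-\sqrt J/4}.\tag{4.1}$$
Under the conditioning, the $\psi_n$ remain independent. Their density on $B(0,J^{1/4})$ lies between the Gaussian density and twice that density. Given the past, a landing point has density between $c$ and $C$. In a test at scale $r$, every step other than a restart has noise of length at most $J^{5/4}r$.

### 4.1. Property One: A Test Recognizes a Settled Iterate

**Lemma 4.1.** *Let $S\subset\mathbb R$ be a Borel set of period $\Pi$ that occupies a fraction $q$ of each period. Let $g=|G(z)|$ and $0<\varrho<1/2$. If $g\ge2L\varrho$ and $g\varrho\ge4\Pi$, then*
$$c\,q\varrho^d\le|B(z,\varrho)\cap f^{-1}(S)|\le C\,q\varrho^d .$$

*Proof.* Along each chord of the ball parallel to $G(z)$, the derivative of $f$ lies in $[g/2,2g]$. An interval of length $\ell$ meets $S$ in measure between $q(\ell-\Pi)$ and $q(\ell+\Pi)$. Hence every such chord meets $f^{-1}(S)$ in length at most $10q\varrho$. Every such chord of length at least $\varrho$ meets it in length at least $q\varrho/8$. Now integrate over the chords. ∎

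Call a point $y$ *$r$-flat* if $|G|\le rJ^{-6}$ on $B(y,J^6r)$. Denote the iterates of a probe by $Y_0,\dots,Y_J$.

**Lemma 4.2.** *Consider a test with scale $r\in\{r_1,\dots,r_N\}$ and cutoff $\kappa$.*

*(a) Suppose that it starts within $r/J$ of $x^*$. Then it contains a restart with probability at most $J^{4-kd}$. If it contains none, its iterates stay within $J^2r$ of $x^*$, and it ends within $r/J$ of $x^*$.*

*(b) In any probe, if $|G(Y_{k-1}^+)|\ge J^6r$, then $f(Y_k)\in S_k$ with conditional probability at least $J^{-3}$.*

*(c) If the test starts within $J^6r/2$ of an $r$-flat point, then it contains a restart or an iterate with $f\le\kappa$.*

*Proof.* (a) Consider one probe with $|Y_0-x^*|\le r/J$. By (2.5), until a restart occurs we have
$$|Y_i-x^*|\le CJ^{5/4}r,\qquad 0\le f(Y_i)-f^*\le CJ^{5/2}r^2 .\tag{4.2}$$
Call a step with $\sigma=r/J^2$ *quiet*. Its noise has length at most $J^{-7/4}r$, so it preserves the ball $\overline B(x^*,r/J)$. If there is no restart, the last $J-k$ steps are quiet, and
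$$|Y_J-x^*|\le C\rho^{J-k}J^{5/4}r+CJ^{-7/4}r\le r/J .$$
It therefore suffices to prove that $\mathbb P(f(Y_k)\in S_k)\le J^{1-kd}$ and to sum over the $J^3$ probes.

Suppose that $f(Y_k)\in S_k$, and let $i_0$ be the first index with $f(Y_{i_0})\in S_{i_0}$. All earlier steps are quiet, so $0\le f(Y_{i_0})-f^*\le r^2$. Choose $u'\in u+J^3\mathbb Z$ with $f(Y_{i_0})/r^2-u'\in I_{i_0}$, and put
$$v_i=f(Y_i)/r^2-u',\qquad v^*=f^*/r^2-u' .$$
Then $-k-1\le v^*\le A^{k+1}$. By (4.2), $|v_i|<J^3/2$ for $i\le k$. Only one tooth of each comb is thus within reach, and $f(Y_i)\in S_i$ holds if and only if $v_i\in I_i$.

We claim that $v_i\in I_i$ implies $v_{i-1}\in I_{i-1}$, for $1\le i\le k$. If $v_i\in I_i$, then $v_i-v^*\le2A^{k-i+1}$, and (2.5) gives
$$|Y_i-x^*|^2\le CA^{k-i+1}r^2 .\tag{4.3}$$
Suppose that $v_{i-1}\notin I_{i-1}$. Then step $i-1$ is quiet. By (2.4),
$$(1-\eta L)\,|Y_{i-1}-x^*|\le|Y_i-x^*|+J^{-7/4}r .$$
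Since $v^*\le v_i\le A^{k-i+1}$ and $A=\log J$ is large, it follows that
$$v_{i-1}\le v^*+CA^{k-i+1}\le A^{k-i+2}.$$
On the other hand, the gradient step does not increase $f$, and by (4.2) the quiet noise changes $f$ by at most $CJ^{5/4}r\cdot J^{-7/4}r\le r^2$. Hence
$$v_{i-1}\ge v_i-1\ge-(k-i+1).$$
These two bounds give $v_{i-1}\in I_{i-1}$, a contradiction. The claim follows.

Consequently $v_i\in I_i$ for all $i\le k$. Each of the steps $0,\dots,k-1$ uses $\sigma=Jr$ and, by (4.3), ends within $CA^{k/2}r$ of $x^*$. Given the past, each step does so with probability at most $(CA^{k/2}/J)^d$. The product of these $k$ bounds is at most $J^{1-kd}$.

(b) The noise level $\sigma$ at step $k-1$ is $r/J^2$ or $Jr$. In both cases Lemma 4.1 applies with $z=Y_{k-1}^+$, $\varrho=\sigma$, $\Pi=J^3r^2$ and $q=A/J^3$. The density of $Y_k$ on $B(z,\sigma)$ is at least $c\sigma^{-d}$. The probability is therefore at least $cA/J^3\ge J^{-3}$.

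(c) Let $y$ be the flat point, and suppose that there is no restart. While the iterates are in $B(y,J^6r)$, their total displacement is at most
$$J^4(\eta J^{-6}+J^{5/4})\,r<J^6r/2 .$$
So they never leave this ball, and their values stay within $r^2$ of $f(y)$. One of the probes has $f(y)/r^2-u\in[1,2)+J^3\mathbb Z$. In that probe $f(Y_k)\in S_k$, because $[0,3]\subset I_k$. As there is no restart, (2.2) forces $f(Y_k)\le\kappa$. ∎

Under A1–A2, the objective may have plateaus and infinitely many local minima. The next lemma shows that, nevertheless, nearly every point is either steep or flat at suitable scales of a block. For the block with scales $r_{j-M+1},\dots,r_{j+M}$, define the *exceptional set*
$$Z=\{y:\ |G(y)|<\Gamma r_j,\text{ and }y\text{ is not }r_i\text{-flat for any }j<i\le j+M\}.$$

**Lemma 4.3.** *We have $|Z|\le\exp(-(J/6)^d)$.*

*Proof.* Assume that $Z$ is nonempty. For $j\le i\le j+M$, let $Z_i$ be the open $2J^6r_i$-neighborhood of $Z$. Fix $i>j$, put $\ell=J^6r_i$, and choose a maximal family of points of $Z$ at mutual distances at least $4\ell$. The open balls of radius $2\ell$ about them are disjoint and lie in $Z_i$. The balls of radius $6\ell$ cover $Z_i$.

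None of the centers is $r_i$-flat. By A1, each ball of radius $2\ell$ therefore contains a ball of radius $J^{-7}r_i=J^{-13}\ell$ on which $|G|>J^{-6}r_i/2$. These small balls miss $Z_{i-1}$, because on that set
$$|G|\le\Gamma r_j+2LJ^6r_{i-1}\le2\Gamma r_{i-1}=2r_i/\Gamma .$$
Comparing volumes gives $|Z_{i-1}|\le\big(1-(6J^{13})^{-d}\big)|Z_i|$. Apply this inequality $M=J^{14d}$ times. ∎

### 4.2. Property Two: A Released Iterate Finds the Global Minimizer

Say that the iterate is *released* if a restart occurs in phase B1 or in the first test of B2. Put
$$D_J=\overline B\big(x^*,\exp(-3J^{E-2})\big)\subset\overline B(x^*,r_1/J).$$
An epoch of round $J$ *succeeds* if it ends in $D_{J+1}$. By (2.5), it succeeds whenever phase B3 starts in $B^*$.

**Lemma 4.4.** *(a) Suppose that the epoch starts in $D_J$. Then phase B1 contains a restart with probability at most $CJ^{d/4-p}$. If it contains none, its iterates stay within $J^7r_1$ of $x^*$, and it ends within $r_1/J$ of $x^*$.*

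*(b) From every starting point, the iterate is released with probability at least $cJ^{-p-13d}$.*

*Proof.* Let $x$ be the starting point, and put $Y=x^++s\psi$ and $q=J^{-p}$. Phase B1 contains a restart exactly when $f(Y)\in S=s^3([0,q]+\mathbb Z)$. Recall that $s$ is smaller than any fixed negative power of $J$.

(a) The point $Y$ lies in $B=B(x^*,2J^{1/4}s)$ and has density at most $Cs^{-d}$. The ball $B(x^*,qs)$ has volume at most $Cqs^d$. Cover the rest of $B$ by at most $C(J^{1/4}s/\varrho)^d$ balls of radius $\varrho=qs/J$, with centers in $B\setminus B(x^*,qs)$. At each center $|G|\ge bqs$, so Lemma 4.1 applies. Thus
$$|B\cap f^{-1}(S)|\le CqJ^{d/4}s^d,$$
which gives the probability bound. The other assertions follow from (2.5).

(b) Suppose that $x^+$ is not $r_1$-flat. Then some $z\in B(x^+,s)$ has $|G(z)|>r_1J^{-6}$. Apply Lemma 4.1 with $\varrho=r_1J^{-7}=sJ^{-13}$. The density of $Y$ on $B(z,\varrho)$ is at least $cs^{-d}$, so the restart has probability at least $cqJ^{-13d}$.

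Suppose instead that $x^+$ is $r_1$-flat. With probability at least $c$, we have $|Y-x^+|\le s/4$. Then either B1 contains a restart, or the first test starts within $s/2$ of $x^+$. The cutoff of that test is $-J<f^*$, so in the second case it contains a restart by Lemma 4.2(c). ∎

**Lemma 4.5.** *From every starting point, the probability that the iterate is released and the epoch fails is at most $e^{-cJ}$.*

*Proof.* Fix a stage whose cutoff satisfies $f^*+h/2\le\kappa\le f^*+h$. Such a stage exists and is not the first. Put $\Omega=\{f\le\kappa\}\subset B^*$. From this stage on, no restart is made from a point of $\Omega$. Every other step preserves $\Omega$, since for $x\in\Omega$ and $|\xi|\le J^{5/4}r_N$,
$$f(x^++\xi)\le f^*+\rho(\kappa-f^*)+C|\xi|\le\kappa .$$
Hence, if the epoch fails, all iterates of this stage lie outside $\Omega$.

We discard two events. The first is that some restart of the epoch lands in the exceptional set of one of the $J$ blocks of this stage. By Lemma 4.3, it has probability at most $CTJ\exp(-(J/6)^d)$. The second is that the stage contains at least $J$ restarts and the first $J$ of them land outside $\Omega$. Since $|\Omega|\ge|\{f\le f^*+h/2\}|>0$, it has probability at most $e^{-cJ}$.

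Outside these events, release followed by failure implies that some block of the stage has the following three properties:

1. It contains no restart.
2. All its iterates have $f>\kappa$.
3. The epoch has a restart before the block, and the last such restart has its landing point $y$ outside the exceptional set $Z$ of the block.

Fix a block, with scales $r_{j-M+1},\dots,r_{j+M}$, and condition on the history up to its start. Assume property 3. We bound the probability of properties 1 and 2.

*Case 1: $|G(y)|\ge\Gamma r_j$.* From the landing at $y$ to the end of test $j$, as long as there is no further restart, (2.4) gives
$$|G(X_{n+1})|\ge(1-\eta L)|G(X_n)|-LJ^{5/4}r_j .$$
There are at most $T$ such steps, and $\Gamma=e^{JT}$. Throughout this period, therefore,
$$|G(X_n^+)|\ge\big((1-\eta L)^{T+1}\Gamma-TLJ^{5/4}\big)r_j\ge J^6r_j .$$
Lemma 4.2(b) thus applies in each of the first $M$ tests of the block, until a restart occurs. The event $f(Y_k)\in S_k$ violates property 1 or property 2. So both hold with probability at most $(1-J^{-3})^M$.

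*Case 2: $|G(y)|<\Gamma r_j$.* Since $y\notin Z$, it is $r_i$-flat for some $j<i\le j+M$. From the landing at $y$ to the start of test $i$, in the absence of restarts,
$$|X_{n+1}-y|\le2|X_n-y|+(\eta\Gamma+J^{5/4})\,r_{i-1}.$$
At the start of test $i$, the distance to $y$ is then at most
$$2^T(\eta\Gamma+J^{5/4})\,r_{i-1}\le\Gamma^2r_{i-1}=r_i .$$
By Lemma 4.2(c), properties 1 and 2 cannot both hold.

Summing over the $J$ blocks and adding the two discarded events proves the lemma. ∎

### 4.3. Proof of Theorem 2.3

We return to the unconditioned law. This changes the probabilities for one epoch by at most (4.1), which is smaller than any fixed negative power of $J$.

By Lemmas 4.4(b) and 4.5, an epoch of round $J$ succeeds with probability at least
$$a=J^{-p-14d},$$
whatever its starting point.

Now suppose that the epoch starts in $D_J$. If it contains no restart, then Lemmas 4.4(a) and 4.2(a) apply in succession, because the scales increase. The epoch succeeds, and all its iterates satisfy
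$$|X_n-x^*|\le J^7r_N\le\exp(-J^{E-3}).\tag{4.4}$$
The probability that its first restart occurs in a test is at most
$$NJ^{4-kd}\le J^{14d+8-kd}\le J^{-2p-18d}.$$
The probability that it restarts in B1 and then fails is bounded by Lemma 4.5. Hence an epoch that starts in $D_J$ fails with probability at most $aJ^{-p}$. By Lemma 4.4(a), it violates (4.4) with probability at most $CJ^{d/4-p}$.

Let $\pi'$ be the failure probability of an epoch of round $J$, and let $\pi$ be that of the preceding epoch. Success of the preceding epoch implies a start in $D_J$, also when that epoch belongs to round $J-1$. Therefore
$$\pi'\le(1-a)\pi+aJ^{-p}.\tag{4.5}$$
Round $J$ has $J/a$ epochs, so its last epoch fails with probability at most $J^{-p}+e^{-J}$. Apply this bound to round $J-1$ and use (4.5) again. It follows that every epoch of round $J$ starts outside $D_J$ with probability at most $2J^{-p}$. Thus, for every $n$ in round $J$,
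$$\mathbb P\big(|X_n-x^*|>\exp(-J^{E-3})\big)\le2J^{-p}+CJ^{d/4-p}\le J^{d-p}.$$

Round $J$ has $J^{Q-1}$ steps, so $n\le J^Q$. By (2.1), we have $n^\gamma\le J^{E-3}$ and $J^{d-p}\le n^{-\beta}$. This proves (2.3). None of the estimates depends on $X_0$. ∎

## 5. Conclusion and Future Directions

For the iteration (1.1) with a prescribed noise rule, under the assumptions of Section 2, the cost of not knowing the minimum value depends on whether the rule is monotone. Deterministic monotone rules lose the algebraic rate of [5]. Independent randomization recovers a total exponent of $1$, which must be shared among the $\lceil R/\Delta\rceil-1$ levels that could be either local or global minima. Comb rules avoid this division and reach every pair of exponents below the optimal line $\beta+\gamma=1$.

Theorem 2.3 is an asymptotic existence result. Its rule needs exact function values and very long epochs, and we make no claim about its practical performance. It would be useful to know how much of its advantage survives when the values are observed with a fixed error. We have not decided the boundary cases $\beta=1/K$ and $\beta+\gamma=1$. Finally, our lower bounds assume a constant step size, and we do not know whether a varying step size can improve the exponent $1/K$ for monotone rules.

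## References

[1] O. Catoni, Rough large deviation estimates for simulated annealing: application to exponential schedules, *Ann. Probab.* 20 (1992), 1109–1146.

[2] T.-S. Chiang, C.-R. Hwang and S. J. Sheu, Diffusion for global optimization in $\mathbb R^n$, *SIAM J. Control Optim.* 25 (1987), 737–753.

[3] T. M. Cover, A note on the two-armed bandit problem with finite memory, *Information and Control* 12 (1968), 371–377.

[4] J. Dong and X. T. Tong, Replica exchange for non-convex optimization, *J. Mach. Learn. Res.* 22 (2021).

[5] B. Engquist, K. Ren and Y. Yang, An algebraically converging stochastic gradient descent algorithm for global optimization, arXiv:2204.05923.

[6] B. Engquist, K. Ren and Y. Yang, Adaptive state-dependent diffusion for derivative-free optimization, arXiv:2302.04370.

[7] H. Fang, M. Qian and G. Gong, An improved annealing method and its large-time behavior, *Stochastic Process. Appl.* 71 (1997), 55–74.

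[8] S. Geman and C.-R. Hwang, Diffusions for global optimization, *SIAM J. Control Optim.* 24 (1986), 1031–1043.

[9] J. P. Gilbert and F. Mosteller, Recognizing the maximum of a sequence, *J. Amer. Statist. Assoc.* 61 (1966), 35–73.

[10] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.* 13 (1988), 311–329.

[11] I. Kontoyiannis and S. Meyn, Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling, arXiv:2609.06196.

[12] J. R. Marden, H. P. Young and L. Y. Pao, Achieving Pareto optimality through distributed learning, *SIAM J. Control Optim.* 52 (2014), 2753–2770.
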